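\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rates of max-infinitely divisible approximation for maxima of Gaussian triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Maxima of H\"usler-Reiss Gaussian triangular arrays approach their limit at rate $1/\ln n$ under both linear and power normalization. We study their distance from the class of max-infinitely divisible laws, which is the same under every normalization. The dimension is fixed and all H\"usler-Reiss parameters lie in $(0,\infty)$. If the limit has a precision matrix with a positive off-diagonal entry, the Kolmogorov and total variation distances are $n^{-1/r+o(1)}$, where $r\in(0,1)$ is the largest cosine, for that matrix, between nonnegative vectors with disjoint supports. If it has no precision matrix, they are $n^{-1+o(1)}$. In the remaining, totally positive, case they decay faster than any power of $n$. When $r=0$ and a second-order H\"usler-Reiss condition holds, the sign of an explicit constant $\gamma$ separates the rate $\exp(-(2/\gamma+o(1))(\ln n)^2)$ from a bound $n^{-cn}$.

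{\bf keywords:} Max-infinite divisibility; Convergence rate; Gaussian triangular array; Power normalization; Total positivity

\section{Introduction}\label{sec1}

Fix $d\ge2$. For each $n$, let $X_{n,1},\dots,X_{n,n}$ be independent centered Gaussian vectors in $\R^d$ with unit variances, correlation matrix $\Sigma_n=(\rho_{ij,n})$ and distribution function $F$, which depends on $n$. Their componentwise maximum $M_n$ has distribution function $F^n$. Define $b_n$ by $n(1-\Phi(b_n))=1$, where $\Phi$ is the standard normal distribution function. H\"usler and Reiss (1989) proved that if
\begin{equation}\label{HR}
\lambda_{ij,n}^2:=\tfrac12b_n^2(1-\rho_{ij,n})\to\lambda_{ij}^2\in(0,\infty),\qquad i\ne j,
\end{equation}
then $F^n(b_n+x_1/b_n,\dots,b_n+x_d/b_n)$ tends to a max-stable law $H_\Lambda$. Here $\Lambda=(\lambda_{ij}^2)$, with zero diagonal.

The speed of this convergence is well understood for $d=2$. Following Frick and Reiss (2013), Hashorva et al.\ (2016) expanded the error under the second-order condition
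\begin{equation}\label{HR2}
b_n^2(\lambda_{ij}-\lambda_{ij,n})\to\tau_{ij}\in\R ,
\end{equation}
and Liao and Peng (2014) gave uniform rates. Zhou and Peng (2016) treated powered maxima. Weng and Liao (2017) used the power normalization $b_nx^{b_n^{-2}}$ and compared it with the linear one. In each case the leading correction has order $b_n^{-2}\asymp1/\ln n$, and the normalization only changes its coefficient.

This comparison suggests asking how much of the error survives when both the normalization and the approximating law are left free. A distribution function $G$ is max-infinitely divisible (max-id) if $G^t$ is a distribution function for all $t>0$. These are the laws of maxima of Poisson processes, and the possible limits of maxima of row-wise i.i.d.\ arrays; see Balkema and Resnick (1977) and Resnick (1987, Chapter 5). They include the max-stable laws for both normalizations, and Huser et al.\ (2021) proposed them as models for maxima of finite blocks. Put
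\[
\delta_n=\inf_{G\ \text{max-id}}\ \sup_{x\in\R^d}|F^n(x)-G(x)|,\qquad
\bar\delta_n=\inf_{G\ \text{max-id}}d_{\rm TV}(F^n,G),
\]
so that $\delta_n\le\bar\delta_n$. Neither number changes when increasing bijections, such as $b_n+x/b_n$ or $b_n|x|^{b_n^{-2}}\operatorname{sign}x$, are applied to the coordinates.

A bivariate Gaussian law with nonnegative correlation is max-id (Resnick, 1987, Chapter 5), so the question begins at $d=3$. Replacing the sample size by a Poisson variable gives the classical bound $\delta_n=O(1/n)$; see Feidt (2013) for Poisson approximation of multivariate extremes. We know of no better bound for this model, and of no lower bound.

We show that the exponent $1$ is correct only for degenerate $\Lambda$, and we find the exponent in every other case of \eqref{HR}. For instance, if $d=3$ and the triangle with sides $\lambda_{12},\lambda_{13},\lambda_{23}$ has an obtuse angle $\vartheta$, then
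\[
\delta_n=n^{-1/|\cos\vartheta|+o(1)}.
\]
In any dimension the decay is faster than polynomial exactly when $\Lambda$ has the extremal total positivity property of R\"ottger et al.\ (2023). On the boundary of that class the constants $\tau_{ij}$, which only shift a coefficient in the expansions above, change the order of $\delta_n$.

The exponent comes from values of $M_n$ that two observations produce more easily than one. A competition of this kind appears in the bivariate large deviation results of van der Hofstad and Honnappa (2019). The problem itself is a counterpart for maxima of Kolmogorov's problem on infinitely divisible approximation of sums (Arak and Zaitsev, 1988), and our signed exponent measure parallels the signed compound Poisson approximations used for sums.

Section \ref{sec2} states the results and Section \ref{sec3} evaluates them in dimension three. Section \ref{sec4} contains the proofs.

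\section{Main results}\label{sec2}

Inequalities, maxima, minima and absolute values of vectors are taken componentwise. We write $e_1,\dots,e_d$ for the unit vectors and $\one$ for their sum. Let $D$ be the matrix with $Dx=(x_2-x_1,\dots,x_d-x_1)^\top$. Under \eqref{HR} the covariance matrix of $b_nDX_{n,1}$ tends to $K=-2D\Lambda D^\top$. We call $\Lambda$ \emph{nondegenerate} if $K$ is invertible. In that case
\[
\Theta=D^\top K^{-1}D
\]
is the H\"usler-Reiss precision matrix (R\"ottger et al., 2023, Section 2.3). It is positive semidefinite with kernel $\R\one$, and $\Sigma_n$ is invertible for large $n$. For $P=\Theta$ or $P$ positive definite, define
\begin{equation}\label{defr}
r(P)=\max\left\{\frac{u^\top Pv}{\sqrt{u^\top Pu\;v^\top Pv}}:\ u,v\in[0,\infty)^d\setminus\{0\},\ u\wedge v=0\right\}.
\end{equation}
Thus $r(P)\le0$ if and only if no off-diagonal entry of $P$ is positive. Set
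\[
r=r(\Theta),\qquad r_n=r(\Sigma_n^{-1}).
\]
Lemma \ref{le3} shows that $r_n\to r<1$.

\begin{theorem}\label{th1}
Suppose that \eqref{HR} holds with $\Lambda$ nondegenerate. There is a constant $C$ such that, for all large $n$ with $r_n>0$,
\begin{equation}\label{main}
-\frac{\ln n+C\ln(b_n/r_n)}{r_n}\le\ln\delta_n\le\ln\bar\delta_n\le-\frac{\ln n-C\ln(b_n/r_n)}{r_n}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $r>0$, then $\delta_n$ and $\bar\delta_n$ are $n^{-1/r+o(1)}$. If \eqref{HR2} also holds, they are $n^{-1/r}(\ln n)^{O(1)}$.
\item[(ii)] If $r\le0$, then $\bar\delta_n=o(n^{-N})$ for every $N$.
\end{itemize}
\end{theorem}

The case $r=0$ needs the second-order condition. Let $\mathcal U$ be the compact set of pairs $(u,v)$ in \eqref{defr} with $u^\top\Theta u=v^\top\Theta v=1$. Put
\[
p=e_1+2\Theta\Lambda e_1,\qquad T=(\lambda_{ij}\tau_{ij}),\qquad \Psi=pp^\top-4\Theta T\Theta,
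\]
where $T$ has zero diagonal, and
\[
\gamma=\max\{u^\top\Psi v:\ (u,v)\in\mathcal U,\ u^\top\Theta v=0\}.
\]

\begin{theorem}\label{th2}
Suppose that \eqref{HR} and \eqref{HR2} hold, with $\Lambda$ nondegenerate and $r=0$. Then $b_n^2r_n\to\gamma$. If $\gamma>0$, then
\[
\lim_{n\to\infty}\frac{\ln\delta_n}{(\ln n)^2}=\lim_{n\to\infty}\frac{\ln\bar\delta_n}{(\ln n)^2}=-\frac2\gamma .
\]
\end{theorem}

The next result applies when $r<0$, and also when $\gamma<0$ in Theorem \ref{th2}.

\begin{theorem}\label{th3}
Suppose that \eqref{HR} holds with $\Lambda$ nondegenerate, and that $r_n\le0$ for large $n$. There are $c,C>0$ such that, for large $n$, $\bar\delta_n\le n^{-cn}$ and, if $d\ge4$, $\delta_n\ge n^{-Cn}$.
\end{theorem}

For degenerate $\Lambda$, the exponent given by Poisson approximation cannot be improved.

\begin{theorem}\label{th4}
If \eqref{HR} holds with $\Lambda$ degenerate, then $\delta_n$ and $\bar\delta_n$ are $n^{-1+o(1)}$.
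\end{theorem}

Finally, let the correlations tend to one at some other common speed:
\begin{equation}\label{HRb}
\beta_n\to\infty,\qquad \tfrac12\beta_n^2(1-\rho_{ij,n})\to\lambda_{ij}^2,\qquad \Lambda\ \text{nondegenerate}.
\end{equation}
The maxima are asymptotically independent if $\beta_n/b_n\to0$, and completely dependent if $\beta_n/b_n\to\infty$. In these two extreme cases the limit law does not depend on $\Lambda$, but the rate still does.

\begin{theorem}\label{th5}
Suppose that \eqref{HRb} holds with $\ln\beta_n=o(\ln n)$. If $r>0$, then $\delta_n$ and $\bar\delta_n$ are $n^{-1/r+o(1)}$. If $r\le0$, then $\bar\delta_n=o(n^{-N})$ for every $N$.
\end{theorem}

\begin{remark}
(i) R\"ottger et al.\ (2023, Theorem 3.4) proved that a nondegenerate H\"usler-Reiss model is extremal totally positive of order two (EMTP$_2$) if and only if $\Theta_{ij}\le0$ for all $i\ne j$. Hence, under \eqref{HR}, $\delta_n$ decays faster than every power of $n$ if and only if $\Lambda$ is nondegenerate and EMTP$_2$.

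(ii) Except in Theorem \ref{th3}, our lower bounds use only the values of $F^n$ on $[b_n,\infty)^d$. They therefore persist if, as in Weng and Liao (2017), the error under power normalization is measured at positive arguments only.

(iii) We do not identify the power of $\ln n$ in Theorem \ref{th1}(i), or the rate when $\gamma=0$. Theorem \ref{th3} asserts no lower bound for $d\le3$.
\end{remark}

\section{Numerical analysis}\label{sec3}

We evaluate the asymptotic formulas for $d=3$; no simulation is involved. The numbers $\lambda_{ij}$ are the side lengths of a triangle with vertices $1,2,3$. Let $\vartheta$ be its largest angle, so that $\Lambda$ is degenerate exactly when $\vartheta=180^\circ$.

Suppose that $\vartheta<180^\circ$. In \eqref{defr} one vector is a multiple of some $e_i$, and the other lies in the cone spanned by $e_j$ and $e_k$. In the plane $\R^3/\R\one$ this cone is a sector that does not contain $e_i$, so the maximum is attained on one of its edges. Inverting $K$ shows that $\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ is minus the cosine of the angle at vertex $k$. Therefore $r=-\cos\vartheta$.

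If there is a right angle at vertex $2$, then $\Theta$ is the Laplacian of the path $1,2,3$ with weights $(2\lambda_{12})^{-2}$ and $(2\lambda_{23})^{-2}$, and $p=(\frac12,0,\frac12)^\top$. Under \eqref{HR2},
\[
\gamma=\frac{\Psi_{13}}{\sqrt{\Theta_{11}\Theta_{33}}}
=\lambda_{12}\lambda_{23}+\frac{\lambda_{12}\tau_{12}+\lambda_{23}\tau_{23}-\lambda_{13}\tau_{13}}{\lambda_{12}\lambda_{23}} .
\]
Table \ref{tab1} collects the resulting rates.

\begin{table}[ht]\centering
\caption{Distance from the max-id class for $d=3$}\label{tab1}
\vspace{0.2cm}
\begin{tabular}{|l|l|}
\hline
Largest angle & $\delta_n$ and $\bar\delta_n$\\ \hline
$180^\circ$ & $n^{-1+o(1)}$\\
$150^\circ$ & $n^{-1.154\ldots+o(1)}$\\
$135^\circ$ & $n^{-1.414\ldots+o(1)}$\\
$120^\circ$ & $n^{-2+o(1)}$\\
$100^\circ$ & $n^{-5.758\ldots+o(1)}$\\
$90^\circ$ with $\gamma>0$ & $\exp(-(2/\gamma+o(1))(\ln n)^2)$\\
$90^\circ$ with $\gamma<0$, or less than $90^\circ$ & at most $n^{-cn}$\\ \hline
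\end{tabular}
\end{table}

Here are two examples.
\begin{itemize}
\item[$(i)$] Observe a stationary Gaussian process with correlation $1-|t|^\alpha+o(|t|^\alpha)$ at $0$ and $\pm b_n^{-2/\alpha}$. Then $-\cos\vartheta=2^{\alpha-1}-1$. Thus $\delta_n=n^{-1/(2^{\alpha-1}-1)+o(1)}$ for $1<\alpha\le2$, whereas $\delta_n\le n^{-cn}$ for $0<\alpha<1$.
\item[$(ii)$] Let $\rho_{12,n}=\rho_{23,n}=1-2b_n^{-2}$ and $\rho_{13,n}=1-4b_n^{-2}+tb_n^{-4}$. The limit $H_\Lambda$ is the same for all $t$, and $\gamma=1-t/4$. Hence $\ln\delta_n\sim-2(\ln n)^2$ for $t=0$, whereas $\delta_n\le n^{-cn}$ for $t>4$.
\end{itemize}

\section{Proofs}\label{sec4}

We write $b=b_n$, $X=X_{n,1}$ and $[d]=\{1,\dots,d\}$, and recall that $b^2=2\ln n+O(\ln b)$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For $B\subset[d]$ and $h>0$ let
\[
\Delta_B^hg(x)=\sum_{U\subset B}(-1)^{|B\setminus U|}g(x+h\one_U),\qquad \one_U=\sum_{i\in U}e_i .
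\]
In particular,
\[
\Delta_B^hF(x)=\PP(x_i<X_i\le x_i+h\text{ for }i\in B,\ X_i\le x_i\text{ for }i\notin B).
\]
When $\Sigma_n$ is invertible, $f$ denotes the density of $X$ and $\psi=\ln F$. We write $F_B$ and $\psi_B$ for the derivatives taken once in each variable of $B$. Summing over partitions $\pi$ of a nonempty set $S$, we have
\begin{equation}\label{faa}
\psi_S=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\frac{F_B}{F}.
\end{equation}

The first two lemmas reduce the problem to estimates on $F$.

\begin{lemma}\label{le1}
Let $F(x)>0$ and $h>0$. For nonempty $S\subset[d]$ and nonempty $B\subsetneq[d]$, with $c$ depending only on $d$,
\begin{align}
\delta_n&\ge cF^n(x)\min\{1,\,-n\Delta_S^h\ln F(x)\},\label{low1}\\
\delta_n&\ge cF^n(x)\min\{1,\,n(\Delta_B^hF(x)\,\Delta_{B^c}^hF(x)-\Delta_{[d]}^hF(x))\}.\label{low2}
\end{align}
\end{lemma}

\prooflem{le1}
Let $G$ be max-id and $\eta=\sup|F^n-G|/F^n(x)$. We may assume that $\eta\le1/2$. With $G_0=G^{1/n}$, at every point $y\ge x$,
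\begin{equation}\label{close}
|G_0(y)-F(y)|\le|\ln G_0(y)-\ln F(y)|\le2\eta/n .
\end{equation}
Dividing $\Delta_S^hG_0^t(x)\ge0$ by $t$ and letting $t\downarrow0$ gives $\Delta_S^h\ln G_0(x)\ge0$. Together with \eqref{close}, this proves \eqref{low1}.

Next put $c_S=\exp(\Delta_S^h\ln G_0(x))-1\ge0$. Then
\[
G_0(x+h\one_U)=G_0(x)\prod_{\emptyset\ne S\subset U}(1+c_S).
\]
By M\"obius inversion, $\Delta_B^hG_0(x)/G_0(x)$ is the sum of $\prod_{S\in\mathcal S}c_S$ over all families $\mathcal S$ of nonempty sets with union $B$. Joining a family with union $B$ to one with union $B^c$ gives a family with union $[d]$, and this operation is injective. Hence
\[
\Delta_B^hG_0(x)\,\Delta_{B^c}^hG_0(x)\le G_0(x)\Delta_{[d]}^hG_0(x)\le\Delta_{[d]}^hG_0(x).
\]
All these differences are probabilities. By \eqref{close}, replacing $G_0$ by $F$ changes each of them by at most $2^{d+1}\eta/n$, which gives \eqref{low2}. \qed

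\begin{lemma}\label{le2}
Let $\Sigma_n$ be invertible and $a\in\R$. Put $E_S=\{x:x_i>a\text{ for }i\in S,\ x_i=a\text{ for }i\notin S\}$ and $\psi_S^\pm=\max(\pm\psi_S,0)$. Then
\[
\bar\delta_n\le d\,\Phi^n(a)+n\sum_{S\ne\emptyset}\int_{E_S}\psi_S^-\,dx_S .
\]
\end{lemma}

\prooflem{le2}
Let $\mu^\pm$ be the measure with density $\psi_S^\pm$ on each $E_S$, $S\neq\emptyset$. We may assume that $\mu^-$ is finite. For $x\ge a\one$, the fundamental theorem of calculus gives
\[
\psi(x)-\psi(a\one)=\mu^+([a\one,x])-\mu^-([a\one,x]).
\]
Letting all coordinates tend to infinity shows that $\mu^+$ is finite and that $\psi(x)=\mu^-\{y\not\le x\}-\mu^+\{y\not\le x\}$.

Let $G^\pm$ be the distribution function of the maximum of $a\one$ and the points of a Poisson process with intensity $n\mu^\pm$. It is max-id, and $G^+=F^nG^-$. So if $Y$ has law $G^-$ and is independent of $M_n$, then $M_n\vee Y$ is max-id. It equals $M_n$ unless $M_n\not\ge a\one$ or $Y\ne a\one$. The two terms of the bound dominate the probabilities of these events. \qed

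\medskip
In Lemmas \ref{le3}--\ref{le6} we assume \eqref{HRb}, write $\beta=\beta_n$, and take $n$ large. We use the notation
\[
Q=\Sigma_n^{-1},\qquad \ip xy=x^\top Qy,\qquad\|x\|^2=\ip xx,\qquad \osc(x)=\max_ix_i-\min_ix_i ,
\]
so that $f(x)=f(0)e^{-\|x\|^2/2}$. The maximum norm is denoted by $|x|_\infty$.

\begin{lemma}\label{le3}
We have $\beta^{-2}Q\to\Theta$ and $r_n\to r<1$. Moreover, for all $x\in\R^d$,
\begin{gather*}
|x|_\infty\le\|x\|\le C\beta|x|_\infty,\qquad \|x\|\ge c\beta\osc(x),\qquad|\ip{\one}{x}|\le C|x|_\infty,\\
1\le\|\one\|^2\le1+C\beta^{-2},\qquad c\le f(0)\le C\beta^d .
\end{gather*}
\end{lemma}

\prooflem{le3}
Write $\Sigma_n=\one\one^\top-2\beta^{-2}\Lambda_n$, so that $\Lambda_n\to\Lambda$. Define $K_n,\Theta_n,p_n$ from $\Lambda_n$ as $K,\Theta,p$ were defined from $\Lambda$. The vector $DX$ has covariance matrix $\beta^{-2}K_n$, and $p_n^\top X$ is the residual of the regression of $X_1$ on $DX$. Since $p_n^\top\one=1$, this residual has variance $\nu_n=1-2\beta^{-2}p_n^\top\Lambda_np_n=1+O(\beta^{-2})$. Consequently $\Sigma_n$ is invertible and
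\begin{equation}\label{Q}
Q=\beta^2\Theta_n+\nu_n^{-1}p_np_n^\top .
\end{equation}
As $\Theta_n\one=0$, this gives $\beta^{-2}Q\to\Theta$ and all the upper bounds. The lower bounds on norms follow from $|z^\top x|^2\le\|x\|^2z^\top\Sigma_nz$ with $z=e_i$ and $z=e_i-e_j$. The lower bound on $f(0)$ follows from $\det\Sigma_n\le1$.

The maximum in \eqref{defr} may be taken over $\mathcal U$, so $r(\cdot)$ is Lipschitz near $\Theta$ and $r_n\to r$. Finally, if $(u,v)\in\mathcal U$, then $u-v$ has entries of both signs. It is therefore not in the kernel of $\Theta$, and $u^\top\Theta v<1$. \qed

\medskip
For nonempty $B$ put
\[
\mathcal C_B(x)=\{y\le x:\ y_i=x_i\text{ for }i\in B\},\qquad I_B(x)=\min_{y\in\mathcal C_B(x)}\|y\|^2 .
\]
Then $F_B(x)$ is the integral of $f$ over $\mathcal C_B(x)$ with respect to $dy_{B^c}$.

\begin{lemma}\label{le4}
Uniformly in $x$,
\[
c\,\beta^{-d}(1+\sqrt{I_B})^{-d}e^{-I_B/2}\le F_B\le C\beta^de^{-I_B/2}.
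\]
\end{lemma}

\prooflem{le4}
Let $y^*$ be the minimizer. By convexity of $\mathcal C_B(x)$, its points satisfy
\[
\|y\|^2\ge I_B+\|y-y^*\|^2\ge I_B+|y-y^*|_\infty^2 ,
\]
which gives the upper bound. For the lower bound put $h=\beta^{-1}(1+\sqrt{I_B})^{-1}$ and integrate over $y_i^*-h\le y_i\le y_i^*$, $i\notin B$. On this cube $\|y\|^2\le I_B+C$. \qed

\medskip
The next lemma is the main step. It compares the cost of two observations with the cost of one.

\begin{lemma}\label{le5}
Fix $q_0<1$. Let $\max(r_n,0)\le q\le q_0$, $0\le a\le b$ and $x\ge a\one$. For disjoint nonempty $B,B'$,
\[
I_B(x)+I_{B'}(x)\ge(1-q)I_{B\cup B'}(x)+(1+q)a^2-Cb^2\beta^{-2}.
\]
Neither $C$ nor the required size of $n$ depends on $q$, $a$ or $x$.
\end{lemma}

\prooflem{le5}
Put $\kappa=(1-q)/(2(1+q))$. The positive and negative parts of any vector $z$ satisfy $2\ip{z^+}{z^-}\le q(\|z^+\|^2+\|z^-\|^2)$. Equivalently,
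\begin{equation}\label{mod}
\kappa\big\||z|\big\|^2\le\tfrac12\|z\|^2 .
\end{equation}
(For $q=0$ this is the first Beurling-Deny criterion.)

Let $y$ and $y'$ attain $I_B(x)$ and $I_{B'}(x)$, and set
\[
g=y-y',\qquad s=\tfrac12(y+y'),\qquad w=s+\tfrac12|g|,\qquad m=s-\kappa|g| .
\]
Then $w=y\vee y'\in\mathcal C_{B\cup B'}(x)$ and $w-m=|g|/(1+q)\le|g|$. Expanding the squares gives
\begin{equation}\label{ident}
\|y\|^2+\|y'\|^2=(1-q)\|w\|^2+(1+q)\|m\|^2+\sigma,\qquad
\sigma:=\tfrac12\|g\|^2-\kappa\big\||g|\big\|^2\ge0 .
\end{equation}
It thus suffices to prove
\begin{equation}\label{goal}
(1+q)\|m\|^2+\sigma\ge(1+q)a^2-Cb^2\beta^{-2}.
\end{equation}
This is immediate if $\max_im_i\ge a$. Otherwise let $\varepsilon=a-\max_im_i>0$ and $\omega=\osc(m)$. Then $m=(a-\varepsilon)\one+\tilde m$ with $|\tilde m|_\infty=\osc(\tilde m)=\omega$, and Lemma \ref{le3} gives
\begin{equation}\label{mlow}
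\|m\|^2\ge a^2-2b\varepsilon-C(b+\varepsilon)\omega+c_1\beta^2\omega^2 .
\end{equation}

We now bound $\sigma$ from below. Let $\zeta=(\varepsilon\one-|g|)^+$, and let $\chi$ be $g$ with its entries truncated to $[-\varepsilon,\varepsilon]$. Then $|g\pm\varepsilon\one|=|g|+\zeta\pm\chi$. Applying \eqref{mod} to $g\pm\varepsilon\one$ and averaging, we obtain
\begin{equation}\label{slow}
\sigma\ge\kappa\|\chi\|^2+2\kappa\ip{|g|}{\zeta}-\tfrac12\varepsilon^2\|\one\|^2 .
\end{equation}
If $\zeta_i>0$, then $w_i\le m_i+|g_i|<a\le x_i$. Thus $i\notin B\cup B'$, and the $i$th constraint is inactive for both minimizers, so $(Qy)_i=(Qy')_i=0$. This has two consequences. First, $\ip s\zeta=0$, whence
\[
\kappa\,|\ip{|g|}{\zeta}|=|\ip m\zeta|\le C(b+\varepsilon)\varepsilon+C\beta^2\omega\varepsilon .
\]
Second, $|g_i|\ge\varepsilon$ on $B\cup B'$. Since $g\ge0$ on $B$ and $g\le0$ on $B'$, we get $\osc(\chi)=2\varepsilon$, and so $\|\chi\|\ge c\beta\varepsilon$. Inserting both estimates in \eqref{slow}, and using $\beta\to\infty$ and Young's inequality, gives
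\begin{equation}\label{slow2}
\sigma\ge c\beta^2\varepsilon^2-C_1\beta^2\omega^2-Cb\varepsilon .
\end{equation}

Because $\sigma\ge0$, the bound \eqref{slow2} remains true when its right side is multiplied by $\min\{1,c_1/(2C_1)\}$. Adding $1+q$ times \eqref{mlow}, we find for large $n$ that
\[
(1+q)\|m\|^2+\sigma\ge(1+q)a^2+c\beta^2(\varepsilon^2+\omega^2)-Cb(\varepsilon+\omega).
\]
Minimizing over $\varepsilon$ and $\omega$ yields \eqref{goal}. \qed

\begin{lemma}\label{le6}
Fix $q_0<1$ and put $\ell(q)=\ln(b\beta/q)+b^2\beta^{-2}$.
\begin{itemize}
\item[(a)] Uniformly in $q>0$ with $r_n\le q\le q_0$, we have $\ln\bar\delta_n\le-(\ln n-C\ell(q))/q$.
\item[(b)] If $r_n>0$, then $\ln\delta_n\ge-(\ln n+C\ell(r_n))/r_n$.
\end{itemize}
\end{lemma}

\prooflem{le6}
(a) Write $\ell=\ell(q)$, which tends to infinity uniformly in $q$. Let $A\ge4$ be a constant chosen below. If $A\ell>b^2/2$, the assertion holds with $C=2A$ because $\bar\delta_n\le1$. Otherwise put
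\[
a=\sqrt{b^2-4\ell}\ge b/2,\qquad L=(1+1/q)(b^2-A\ell)\in[1,2b^2/q].
\]
Since $e^{t^2/2}(1-\Phi(t))$ decreases, $n(1-\Phi(a))\ge e^{2\ell}\ge b^2/q$. Hence
\begin{equation}\label{trunc}
\Phi^n(a)\le e^{-b^2/q}\le n^{-1/q}.
\end{equation}

Fix $x\ge a\one$. Suppose that $B,B'$ are disjoint and $J:=I_B+I_{B'}\le L$. By Lemma \ref{le5},
\[
(1-q)(J-I_{B\cup B'})\ge(1+q)a^2-C\ell-qL\ge(A-4-C)\ell\ge A\ell/2
\]
if $A$ is large. Thus merging $B$ and $B'$ lowers the cost by at least $A\ell/2$.

Let $\pi$ be a partition of $S$ with at least two blocks, and let $I_\pi=\sum_{B\in\pi}I_B$. If $I_\pi\le L$, we may merge its blocks one at a time, which gives $I_S\le I_\pi-A\ell/2$. By Lemma \ref{le4},
\[
\prod_{B\in\pi}F_B\le C\beta^{d^2+d}(1+\sqrt L)^de^{-A\ell/4}F_S\le e^{-\ell}F_S ,
\]
again if $A$ is large. The constants $C$ in the last two displays do not depend on $A$, which we now fix. If instead $I_\pi>L$, then $I_\pi\ge\max(L,|x_S|_\infty^2)$, and we use the upper bound of Lemma \ref{le4}.

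Since $1/2\le F(x)\le1$, formula \eqref{faa} gives $\psi_S\ge F_S-C\sum_{|\pi|\ge2}\prod_{B\in\pi}F_B$. The terms with $I_\pi\le L$ are absorbed by $F_S$, and therefore
\[
\psi_S^-(x)\le C\beta^{d^2}\exp\big(-\tfrac12\max(L,|x_S|_\infty^2)\big).
\]
Integrating, and using $b^2=2\ln n+O(\ell)$, we get
\[
n\int_{E_S}\psi_S^-\,dx_S\le Cn\beta^{d^2}L^{d/2}e^{-L/2}\le\exp\big(-(\ln n-C\ell)/q\big).
\]
Lemma \ref{le2} and \eqref{trunc} now give (a).

(b) Let $q=r_n$ and $\ell=\ell(q)$. Choose $u,v$ attaining $r(Q)$ with $\|u\|=\|v\|=1$, and let $B$ be the support of $u$. For $t>0$ put
\[
x=b\one+t(u+v),\qquad y=b\one+t(u-qv),\qquad y'=b\one+t(v-qu).
\]
Then $y\in\mathcal C_B(x)$ and $y'\in\mathcal C_{B^c}(x)$. As $\ip uv=q$,
\[
\|y\|^2+\|y'\|^2=(1+q)\|b\one\|^2+(1-q)\|x\|^2 .
\]
By continuity we can choose $t$ so that $\|x\|^2=(1+1/q)(\|b\one\|^2+4d\ell)$. Then
\begin{equation}\label{gap}
\|y\|^2+\|y'\|^2\le\|x\|^2-4d\ell .
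\end{equation}

Let $h=1/(\beta\|x\|)$, so that $h\ge ce^{-\ell}\ell^{-1/2}$. By Lemma \ref{le3}, $f$ varies by at most a constant factor within $|\cdot|_\infty$-distance $h$ of each of $x,y,y'$. Hence
\[
\Delta_B^hF(x)\ge ch^df(y),\qquad\Delta_{B^c}^hF(x)\ge ch^df(y'),\qquad\Delta_{[d]}^hF(x)\le Ch^df(x).
\]
By \eqref{gap}, the product of the first two quantities is at least $ch^de^{2d\ell}$ times the third, and this factor tends to infinity. Also $F^n(x)\ge(1-d/n)^n\ge c$. Now \eqref{low2} and $\|b\one\|^2\le2\ln n+C\ell$ give
\[
\delta_n\ge c\min\{1,nh^{2d}e^{-\|x\|^2/2}\}\ge\exp\big(-(\ln n+C\ell)/q\big),
\]
which is (b). \qed

\medskip
We can now prove the theorems.

\prooftheo{th1}
Take $\beta=b$ and $\max(r,0)<q_0<1$. Lemma \ref{le6} with $q=r_n$ gives \eqref{main}, and the first part of (i) follows from $r_n\to r$. Under \eqref{HR2}, formula \eqref{Q} gives $b^{-2}Q=\Theta+O(b^{-2})$. Hence $r_n=r+O(1/\ln n)$, which yields the second part. If $r\le0$, Lemma \ref{le6}(a) eventually applies to every fixed $q\in(0,q_0]$, and this proves (ii). \qed

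\prooftheo{th2}
Condition \eqref{HR2} gives $b^2(\Lambda_n-\Lambda)\to-2T$. Thus $b^2(K_n-K)\to4DTD^\top$ and $b^2(\Theta_n-\Theta)\to-4\Theta T\Theta$. By \eqref{Q}, $Q=b^2\Theta+\Psi+o(1)$, so
\[
b^2r_n=\max_{(u,v)\in\mathcal U}\big(b^2u^\top\Theta v+u^\top\Psi v+o(1)\big)\big(1+O(b^{-2})\big)
\]
with uniform error terms. A pair attaining $\gamma$ shows that $\liminf b^2r_n\ge\gamma$. Since $u^\top\Theta v\le0$ on $\mathcal U$, it follows that $b^2u^\top\Theta v$ stays bounded along maximizing pairs. Their limit points therefore satisfy $u^\top\Theta v=0$, and $\limsup b^2r_n\le\gamma$. For $\gamma>0$, substitute $r_n\sim\gamma/(2\ln n)$ in \eqref{main}. \qed

\prooftheo{th3}
The off-diagonal entries of $Q$ and $\Theta$ are nonpositive. Let $\mathcal G$ be the graph with edges $\{k,l\}$ for which $\Theta_{kl}<0$. It is connected because $\Theta$ has kernel $\R\one$. On its edges, $Q_{kl}\le-c_0b^2$ for some $c_0>0$.

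\emph{Upper bound.} Fix $\eta>0$, put $a=-\eta b$, and let $x\ge a\one$. Given $X\le x$, the density of $X_k$ at $t\le x_k$ is $\varphi(t)H(t)/F(x)$, where $\varphi=\Phi'$ and
\[
H(t)=\PP(X_j\le x_j\text{ for }j\ne k\mid X_k=t).
\]
The correlations are positive, so $H$ decreases and $F(x)\ge\Phi(t)H(t)$. The density is therefore at most $\varphi(t)/\Phi(t)\le1+\max(-t,0)$. By Slepian's inequality, $F(x)\ge\Phi^d(a)\ge e^{-d\eta^2b^2}$ for large $n$, so the density is also at most $1$ for $t\le-\sqrt{2d}\,\eta b$. It is thus bounded everywhere by $1+\sqrt{2d}\,\eta b$.

For disjoint nonempty $B,B'$, the product $F_BF_{B'}$ is the integral of $f(y)f(y')$ over $\mathcal C_B(x)\times\mathcal C_{B'}(x)$. As is usual in total positivity (Karlin and Rinott, 1980), we pass to $w=y\vee y'\in\mathcal C_{B\cup B'}(x)$ and $z=y\wedge y'$. On each of the at most $2^d$ regions where the signs of $y-y'$ are fixed, this merely permutes the integration variables.

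Almost everywhere, $y-y'$ has no zero entry, is positive on $B$, and is negative on $B'$. It therefore changes sign along an edge of $\mathcal G$, so
\[
\frac{f(y)f(y')}{f(w)f(z)}=\exp\ip{y-z}{y'-z}\le\exp\big(-c_0b^2\min_k(w_k-z_k)^2\big).
\]
For $R>0$, split the integral over $z\le w$ according to whether $\min_k(w_k-z_k)$ exceeds $R/b$. The density bound gives
\[
F_BF_{B'}\le\varepsilon F_{B\cup B'}F,\qquad\varepsilon=2^d\big(e^{-c_0R^2}+dR(b^{-1}+\sqrt{2d}\,\eta)\big).
\]
By induction, $\prod_{B\in\pi}(F_B/F)\le\varepsilon^{|\pi|-1}F_S/F$ for every partition $\pi$ of $S$. Choose $R$ large and then $\eta$ small. For large $n$, formula \eqref{faa} shows that $\psi_S(x)\ge0$ for all nonempty $S$ and all $x\ge a\one$. Lemma \ref{le2} gives $\bar\delta_n\le d\,\Phi^n(-\eta b)\le n^{-cn}$.

\emph{Lower bound.} Let $d\ge4$. For $P$ positive semidefinite and $\theta\in(-\infty,0)^d$ put
\[
\mathcal L_P(\theta)=\ln\int_{[0,\infty)^d}\exp(\theta^\top s-\tfrac12s^\top Ps)\,ds .
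\]
Let $Z$ have density proportional to the integrand with $P=\Theta$. We claim that, for some $\theta$ and some $S$ with $|S|\ge3$, the joint cumulant satisfies
\begin{equation}\label{negcum}
\cum((\Theta Z)_i:i\in S)<0 .
\end{equation}

Let $\theta_k\to-\infty$ for all $k$ outside a set $V$. Rescale these coordinates by $|\theta_k|$ and use dominated convergence. The moments of $Z$ converge to those of the vector that vanishes outside $V$ and has the corresponding density on $[0,\infty)^V$. It suffices to prove \eqref{negcum} for such a vector. When $V=\{i\}$, the moments of $|\theta_i|Z_i$ tend to standard exponential moments as $\theta_i\to-\infty$. So we can fix $\theta_i$ to make the third and fourth cumulants $k_3,k_4$ of $Z_i$ positive.

If a vertex $i$ of $\mathcal G$ has three neighbours $j,k,l$, take $V=\{i\}$ and $S=\{j,k,l\}$. The cumulant is $\Theta_{ji}\Theta_{ki}\Theta_{li}k_3<0$.

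Otherwise $\mathcal G$ is a path or a cycle. After relabelling it contains the path $1,2,3,4$, with $\Theta_{13}=\Theta_{24}=0$. Take $S=\{1,2,3,4\}$ and $V=\{2,3\}$. Fix $\theta_2$ as above, and put $\theta_3=-1/\varepsilon$, $Z_3=\varepsilon W$ and $J=-\Theta_{23}$. The density of $(Z_2,W)$ is proportional to
\[
\exp\big(\theta_2s-\tfrac12\Theta_{22}s^2-t+\varepsilon Jst-\tfrac12\varepsilon^2\Theta_{33}t^2\big)\le e^{\theta_2s-t},\qquad s,t\ge0 .
\]
Its moments are smooth in $\varepsilon$, and the two variables are independent at $\varepsilon=0$. All mixed cumulants are therefore $O(\varepsilon)$.

At $\varepsilon=0$, the $\varepsilon$-derivative of the logarithm of the normalizing integral is $J\,\mathbb EZ_2\,\mathbb EW$. Differentiating this with respect to the coefficients of $s$ and $t$ gives $\cum(Z_2,Z_2,Z_2,W)=\varepsilon Jk_4+O(\varepsilon^2)$. The cumulant in \eqref{negcum} is thus
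\begin{multline*}
\Theta_{12}\Theta_{34}\cum(Z_2,\ \Theta_{22}Z_2-\varepsilon JW,\ \varepsilon\Theta_{33}W-JZ_2,\ \varepsilon W)\\
=-\Theta_{12}\Theta_{34}\Theta_{22}J^2k_4\,\varepsilon^2+O(\varepsilon^3),
\end{multline*}
which is negative for small $\varepsilon$. This proves the claim.

Fix such $\theta$ and $S$, and let $P_n=b^{-2}Q$ and $x=b\Sigma_n\theta$. For small $\xi\in\R^d$, a change of variables gives
\[
\ln F(x+\xi/b)=-d\ln b+\ln f(x+\xi/b)+\mathcal L_{P_n}(\theta+P_n\xi).
\]
Since $\|x\|^2\le Cb^2$, we have $F(x)\ge n^{-C}$. Differences of order $|S|\ge3$ annihilate the quadratic $\ln f$. Hence, for small fixed $h$, the quantity $\Delta_S^{h/b}\ln F(x)$ converges to the $\Delta_S^h$-difference at $0$ of $\xi\mapsto\mathcal L_\Theta(\theta+\Theta\xi)$. The corresponding mixed derivative at $0$ is the cumulant \eqref{negcum}, so this limit is negative for small $h$. Now \eqref{low1} gives $\delta_n\ge cF^n(x)\ge n^{-Cn}$. \qed

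\prooftheo{th4}
Choose $a$ with $n(1-\Phi(a))=\ln n$. The number of observations outside $(-\infty,a]^d$ is binomial, with success probability at most $dn^{-1}\ln n$. The total variation distance from a binomial law to the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). Making this number Poisson turns $M_n\vee a\one$ into a max-id vector. As $\PP(M_n\not\ge a\one)\le d/n$, we obtain $\bar\delta_n\le d(1+\ln n)/n$.

For the lower bound, note that passing to a subset of the coordinates cannot increase $\delta_n$. We may thus assume that every proper subset of the coordinates is nondegenerate. Then $d\ge3$, and there is a vector $\alpha$ with no zero entry such that $\alpha^\top\one=0$ and
\[
\sigma_n^2:=b^2\operatorname{Var}(\alpha^\top X)\to0 .
\]
After relabelling and possibly changing the sign of $\alpha$, we have $\alpha_1,\alpha_2>0$. Fix $t\in(0,1)$; the constants below do not depend on $t$. Put $u=te_1/\alpha_1$, $v=te_2/\alpha_2$, $h=1/b$, $B=\{1\}$ and
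\[
x=b\one+u+v,\qquad y=b\one+u-v,\qquad y'=b\one-u+v .
\]
Since $\alpha^\top x=2t$, for large $n$ we have $\Delta_{[d]}^hF(x)\le\PP(\alpha^\top X\ge t)$, which is $o(n^{-N})$ for every $N$.

Let $X'$ be $X$ without its second coordinate. Lemma \ref{le3} applies to $X'$ and its own norm. On the event
\[
\mathcal A=\{y_1<X_1\le y_1+h,\quad y_i-h<X_i\le y_i\text{ for }i\ge3\}
\]
we have $\|X'\|\le b(1+Ct)$ for large $n$, and hence $\PP(\mathcal A)\ge n^{-1-Ct}$. Given $X'$, the variable $\alpha^\top X$ is Gaussian with variance at most $\sigma_n^2/b^2$. Its conditional mean is a linear function of $X'$ with variance at most $\sigma_n^2/b^2$, so it is bounded in absolute value by $\sigma_n\|X'\|/b$.

As $\alpha^\top y=0$, it follows that $X_2-y_2\to0$ in probability given $\mathcal A$. Since $x_2-y_2=2t/\alpha_2$, we conclude that $\Delta_B^hF(x)\ge\frac12n^{-1-Ct}$. The same argument applies with $y'$ in place of $y$, the first coordinate omitted, and the event $\{x_i<X_i\le x_i+h\text{ for }i\ge2\}$. It gives the same bound for $\Delta_{B^c}^hF(x)$.

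Finally $F^n(x)\ge c$, so \eqref{low2} yields $\delta_n\ge cn^{-1-2Ct}$ for large $n$. Since $t$ is arbitrary, $\delta_n\ge n^{-1-o(1)}$. \qed

\prooftheo{th5}
The assumptions give $\ell(q)=o(\ln n)$, uniformly for $q$ bounded away from zero. If $r>0$, apply both parts of Lemma \ref{le6} with $q=r_n\to r$. If $r\le0$, apply part (a) with an arbitrarily small fixed $q$. \qed

\end{document}
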